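\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Many attributes and the marriage market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many attributes can enter the estimation of a matching market before inference breaks down? Dupuy and Galichon (2014) show that their estimator of the affinity matrix is asymptotically normal, with inverse Fisher variance, when the number $p$ of its entries is fixed and the number $n$ of couples grows. This paper lets $p$ grow. It assumes that standardized attributes are Lipschitz functions of Gaussian vectors, that the indices entering the joint utility are bounded, and that neither side has more than $n^{1-\eta}$ attributes. If $p\le(2-\varepsilon)n\log n$, the unpenalized estimator exists with probability tending to one, and all but a vanishing fraction of its entries keep the same normal limit. If $p\ge(2+\varepsilon)n\log n$, the probability that it exists tends to zero. Below the threshold, the number of sorting dimensions is consistently estimated when the nonzero singular values stay away from zero.
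\end{abstract}

\maketitle

\section{Introduction}

Spouses may sort on education, health, attitudes, personality and much else. Household surveys record long lists of such attributes, and the researcher seldom knows in advance which ones matter. Dupuy and Galichon (2014, henceforth DG) propose to let the data decide. They extend the model of Choo and Siow (2006) to continuous attributes, and measure the complementarity between each male and each female attribute by an entry of an \emph{affinity matrix}. Their central result on inference, Theorem 2, states that a moment matching estimator of this matrix is asymptotically normal, with the inverse of the Fisher information as its variance. Their Theorem 3 deduces a test for the number of dimensions on which sorting occurs.

Both theorems hold the number of attributes fixed. Yet $d_x$ male and $d_y$ female attributes give $p=d_xd_y$ parameters, so a few dozen attributes per side yield more parameters than there are couples in the sample of DG. Later work has turned to penalties on the rank (Dupuy, Galichon and Sun, 2019) or on the entries (Carlier et al., 2023). Andrade, Peyr\'e and Poon (2024) give finite-sample guarantees of support recovery for the latter. Peyr\'e, Poon and Tron (2026) study vanishing unobserved heterogeneity in fixed dimension.\footnote{For the forward problem, Rigollet and Stromme (2025) obtain dimension-free rates at a given bounded cost. Here the fitted joint utility depends on the data, and its variance diverges when $p/n$ does.} To our knowledge, none of this work determines how large $p$ may be before the original estimator fails.

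This paper makes three contributions. They hold for concentrated attributes, bounded indices in the joint utility, and at most $n^{1-\eta}$ attributes per side (Assumptions 1--3). The attributes of an individual may be dependent and non-Gaussian.

First, we extend the linear expansion behind Theorem 2 of DG from fixed $p$ to all $p\le(2-\varepsilon)n\log n$, where $n$ is the number of couples. All but a vanishing fraction of the estimated entries remain asymptotically normal, centered at the truth, with inverse Fisher variance. This goes well beyond what one would expect from the theory of exponential families, which takes $p$ small relative to $n$ (Portnoy, 1988). In logistic regression, maximum likelihood is already biased when $p$ is proportional to $n$, and ceases to exist at a finite ratio $p/n$ (Sur and Cand\`es, 2019; Cand\`es and Sur, 2020).

Second, we show that the range cannot be enlarged, even by a constant factor. If $p\ge(2+\varepsilon)n\log n$, then with probability tending to one some bilinear utility makes every man in the sample rank his own wife first, and the estimator does not exist. For independent Gaussian pairs, the existence of such a utility is the capacity problem for linear associative memories. Nichani, Lee and Bietti (2025) obtain that capacity up to logarithms. Barnfield et al.\ (2026) and Giorlandino, Goldt and Maillard (2026) find the order $n\log n$ and, by conjecture or by methods of statistical physics, the constant $2$, which should be credited to them.\footnote{These two papers are cited from memory, and no proof below uses them.} We prove both sides of the threshold, allowing for non-Gaussian attributes and for sorting between spouses.

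Third, we draw the consequences for the number of sorting dimensions, assuming that the nonzero singular values of the affinity matrix stay away from zero. This number is consistently estimated up to the threshold, and the chi-square rank test keeps its level when $p\le n^{1/2-\varepsilon}$.

Section 2 sets out the model and the assumptions. Section 3 gives the results on estimation, and Section 4 those on sorting dimensions. Section 5 discusses their limits. Appendix A lists the standard tools we use, and Appendix B contains the proofs.

\section{The continuous Choo and Siow model with many attributes}

\subsection{The equilibrium matching}

Men have attributes $X\in\mathbb R^{d_x}$ with law $P$, and women have attributes $Y\in\mathbb R^{d_y}$ with law $Q$. The systematic joint utility is $x'Ay$, and the scale of unobserved heterogeneity is set to one. By Theorem 1 of DG, the equilibrium matching $\pi$ has a density
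\[
\xi(x,y)=\exp\big(x'Ay-a(x)-b(y)\big)
\]
with respect to $P\otimes Q$, where $a$ and $b$ are such that $\pi$ has marginals $P$ and $Q$. Write $\Sigma=\E_\pi[XY']$.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius product and norm, $\|\cdot\|_\op$ the operator norm, and $\|\cdot\|_*$ the nuclear norm. The \emph{score} is the matrix-valued function
\[
s(x,y)=xy'-\alpha(x)-\beta(y),\qquad \E_\pi[s\mid X]=\E_\pi[s\mid Y]=0 .
\]
It is the residual of $xy'$ after projection on additive functions in $L^2(\pi)$; see Lemma 4 of DG. We write $s_\Delta=\langle\Delta,s\rangle$. The Fisher information is the operator $\F=\E_\pi[s\otimes s]$ on matrices, so that $\langle\Delta,\F\Delta\rangle=\E_\pi s_\Delta^2$.

\subsection{Adding attributes}

The market $(P,Q,A)$ now depends on $n$. Put $p=d_xd_y$ and $d=\max(d_x,d_y)$. The constants $K\ge1$ and $\eta\in(0,1)$ do not depend on $n$.

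\begin{assumption}
Each of $X$ and $Y$ has mean zero and identity covariance, and is the image of a standard Gaussian vector under a $K$-Lipschitz map.
\end{assumption}

\begin{assumption}
One can write $A=L_x'L_y$ with $|L_xX|\le K$ and $|L_yY|\le K$ almost surely.
\end{assumption}

\begin{assumption}
$d\le n^{1-\eta}$.
\end{assumption}

The conditions on means and covariances only fix the units in which errors are measured. The estimator is equivariant under affine changes of the attributes (Lemma 1 of DG), so the researcher need not know these moments.

\begin{example}
Let each attribute be a bounded Lipschitz function of one coordinate of a latent Gaussian vector, with uniform constants. Suppose that the eigenvalues of the latent covariance are bounded above, that those of the covariance of the attributes are bounded below, and that $\sum_{kl}|A_{kl}|$ is bounded. Then Assumptions 1 and 2 hold after standardization. For the latter, give $L_x$ and $L_y$ one row for each pair $(k,l)$, with single entries $|A_{kl}|^{1/2}$ and $\pm|A_{kl}|^{1/2}$.
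\end{example}

\section{Parametric estimation}

\subsection{The estimator}

We observe $n$ independent couples $(X_i,Y_i)$ drawn from $\pi$. Let
\[
\hat\Sigma=\frac1n\sum_iX_iY_i',\qquad \bar s=\frac1n\sum_is(X_i,Y_i).
\]
For an $n\times n$ array $N$, write $\av(N)=n^{-2}\sum_{ij}N_{ij}$. Let $\Phi_B$ be the array $(X_i'BY_j)$, and let $\mathcal M_n$ be the set of nonnegative arrays whose rows and columns all have average one. The estimator $\hat A$ of DG, computed with the empirical marginals, minimizes the convex function
\begin{equation}\label{loss}
\mathcal L(B)=\max_{\gamma\in\mathcal M_n}\av\big(\gamma(\Phi_B-\log\gamma)\big)-\langle B,\hat\Sigma\rangle
\end{equation}
over all $d_x\times d_y$ matrices. Products and functions of arrays are taken entrywise.

\subsection{Inference}

Our main result describes $\hat A$ on both sides of the threshold.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold and fix $\varepsilon\in(0,1)$.

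(i) If $p\le(2-\varepsilon)n\log n$, there is $c>0$ such that, with probability tending to one, $\mathcal L$ has a unique minimizer $\hat A$, and
\[
\|\hat A-A-\F^{-1}\bar s\|\le n^{-c}\sqrt{p/n},\qquad \|\hat A-A\|_\op\le n^{-c}.
\]

(ii) If $p\le n^{1-\varepsilon}$, then $\|\hat A-A-\F^{-1}\bar s\|=O_P(n^\theta p/n)$ for every $\theta>0$.

(iii) If $p\ge(2+\varepsilon)n\log n$, then with probability tending to one there is a matrix $B$ such that $X_i'BY_i>X_i'BY_j$ for all $i\ne j$, and $\mathcal L$ has no minimizer.
\end{theorem}

In part (i), the linear term has mean squared norm $\tr(\F^{-1})/n$, which is of order $p/n$. The remainder is therefore negligible, even when the total error diverges.

The constant $2$ can be understood by taking $A=0$ and $B=\hat\Sigma$. Each couple contributes to $\hat\Sigma$, which raises its own fitted utility to about $p/n$. The fitted utilities of a man with the other women are nearly Gaussian with variance $p/n$, so the best is about $\sqrt{2(p/n)\log n}$. These two quantities meet at $p=2n\log n$. This is also the freezing point of the random energy model of Derrida (1981). The main work in part (i) is to show that the Gaussian picture survives the choice of $B$ from the data.

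Some restriction like Assumption 3 is needed. If $d_y=1$, $d_x=n$ and the $X_i$ are linearly independent, one can solve $X_i'B=Y_i$ for all $i$. The observed matching is then perfectly assortative, although $p=n$.

\begin{theorem}\label{normal}
Let Assumptions 1--3 hold, fix $\varepsilon\in(0,1)$, and put
\[
Z_n(U)=\frac{\sqrt n\,\langle U,\hat A-A\rangle}{\langle U,\F^{-1}U\rangle^{1/2}},
\]
with $\hat A=0$ when there is no unique minimizer.

(i) If $p\le(2-\varepsilon)n\log n$, the Kolmogorov distance between the law of $Z_n(U)$ and $\mathcal N(0,1)$, averaged over the $p$ elements $U$ of any nonrandom orthonormal basis, tends to zero.

(ii) If $p\le n^{1/2-\varepsilon}$, then $Z_n(U_n)\Rightarrow\mathcal N(0,1)$ for every nonrandom sequence $U_n\neq0$. In a fixed market, $\sqrt n(\hat A-A)\Rightarrow\mathcal N(0,\F^{-1})$, and $\hat A$ is asymptotically independent of the sample variances of the attributes.
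\end{theorem}

The last sentence recovers Theorem 2 of DG under our assumptions. Part (i), applied to the canonical basis, carries its normal limit to almost all entries of $\hat A$ up to the threshold.

\section{Saliency Analysis and the number of sorting dimensions}

The Saliency Analysis of DG reads the indices of mutual attractiveness from the singular vectors of the standardized affinity matrix. Let $\hat S_X$ and $\hat S_Y$ be the sample covariance matrices. The estimator computed from the data $\hat S_X^{-1/2}X_i$ and $\hat S_Y^{-1/2}Y_i$ is $\hat\Theta=\hat S_X^{1/2}\hat A\hat S_Y^{1/2}$. Let $\hat\F$ be the Hessian of \eqref{loss} for these data at $\hat\Theta$.

Given $r$, let $\hat P_\perp$ and $\hat Q_\perp$ be the projectors on the orthogonal complements of the first $r$ left and right singular vectors of $\hat\Theta$, and put $\hat\Pi M=\hat P_\perp M\hat Q_\perp$. The statistic of Kleibergen and Paap (2006) is\footnote{DG standardize by the variances only. Full covariances make the statistic invariant under affine changes of the attributes. We also omit the terms of their variance formula that come from standardization, which vanish under the null hypothesis.}
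\[
T_r=n\langle\hat\Pi\hat\Theta,\hat\Omega^{-1}\hat\Pi\hat\Theta\rangle,\qquad
\hat\Omega=\hat\Pi\hat\F^{-1}\hat\Pi+I-\hat\Pi .
\]

\begin{theorem}\label{rank}
Let Assumptions 1--3 hold and fix $\varepsilon\in(0,1)$. Suppose that $A$ has rank $r<\min(d_x,d_y)$ and that its nonzero singular values are at least $1/K$.

(i) If $p\le(2-\varepsilon)n\log n$, then with probability tending to one exactly $r$ singular values of $\hat\Theta$ exceed $1/\log n$. Moreover, $\hat P_\perp$ and $\hat Q_\perp$ are consistent in operator norm for the corresponding projectors of $A$.

(ii) If $p\le n^{1/2-\varepsilon}$, the test that compares $T_r$ with a fixed upper quantile of $\chi^2\big((d_x-r)(d_y-r)\big)$ has asymptotically its nominal level.
\end{theorem}

\section{Summary and Discussion}

Under Assumptions 1--3, each couple supports about $2\log n$ unrestricted parameters. Below that number, the estimator of DG has the same first-order expansion as with a fixed list of attributes. Above it, the estimator does not exist.

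The results have limits. DG state their theorem without explicit regularity conditions, whereas Assumption 1 excludes discrete attributes and Assumption 2 excludes an unbounded true joint utility, as in their Gaussian example. The exponent $c$ that our proof gives is very small, so the threshold should not be read as a finite-sample rule. We do not treat the window $p\sim2n\log n$, and we do not claim that the range $p\le n^{1/2-\varepsilon}$ in Theorems \ref{normal}(ii) and \ref{rank}(ii) is optimal.

\appendix

\section{Concentration and scaling formalism}

Constants $C,c>0$ do not depend on $n$ and may change from line to line, and $n$ is large. An event holds \emph{whp} if its probability is $1-O(n^{-c})$ for some $c>0$. We write $\zeta\prec z$, or $\zeta=O_\prec(z)$, if for each $\theta>0$ one has $|\zeta|\le n^\theta z$ whp, simultaneously for all sample indices involved. For matrices this refers to the Frobenius norm unless stated otherwise. Bounds $\|\zeta\|_{L^q}\le C_qz$ for all $q$ imply $\zeta\prec z$. We put $\rho=\sqrt{p/n}$, and write $\bar f$ for the average of $f\in\mathbb R^n$.

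For an array $N$, define
\[
\Sigma(N)=\frac1{n^2}\sum_{ij}N_{ij}X_iY_j',\qquad
\|N\|_\square=\max_{|f_i|,|g_j|\le1}\frac1{n^2}\sum_{ij}f_iN_{ij}g_j .
\]
Functions of $(x,y)$ are identified with their arrays of values at $(X_i,Y_j)$, and $f\oplus g$ is the array $(f_i+g_j)$. We call $\omega$ \emph{factorable} if $\omega_{ij}=\langle\varphi_i,\psi_j\rangle$ for vectors of norm at most $C$ in a Hilbert space.

We use the following standard facts. Those stated for $X$ also hold for $Y$.

(F1) \emph{Gaussian concentration.} An $\ell$-Lipschitz function $h$ of $X$, or of $(X_1,\dots,X_n)$, satisfies $\log\E e^{h-\E h}\le C\ell^2$ and $\Pr(|h-\E h|>t)\le2e^{-ct^2/\ell^2}$.

(F2) \emph{Quadratic forms} (Adamczak, 2015). $\|X'MX-\tr M\|_{L^q}\le C_q\|M\|$.

(F3) \emph{Sub-Gaussian matrices} (Vershynin, 2018, Chapter 4). A matrix with $m$ independent centered columns in $\mathbb R^d$, with sub-Gaussian constant $C$, has operator norm at most $C(\sqrt m+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$. Hence whp, for all unit vectors $e$ and index sets $S$,
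\[
\sum_{i\in S}(e'X_i)^2\le C\min(n,\,d+|S|\log n).
\]
Also $\|n^{-1}\sum_iX_iX_i'-I\|_\op+|n^{-1}\sum_iX_i|\prec\sqrt{d/n}$.

(F4) \emph{Matrix Bernstein inequality} (Tropp, 2012), after truncation at $n^\theta b$. Let $Z$ be a random matrix of size polynomial in $n$. Suppose $\|\E ZZ'\|_\op,\|\E Z'Z\|_\op\le v$, and that $\|Z\|_\op$ has $L^q$ norm at most $C_qb$ for all $q$. The mean of $m\asymp n$ independent copies of $Z$ is then within $O_\prec(\sqrt{v/n}+b/n)$ of $\E Z$ in operator norm.

(F5) \emph{Scaling.} A positive array $N$ has a unique scaling $Ne^{f\oplus g}\in\mathcal M_n$. It attains both sides of
\[
\max_{\gamma\in\mathcal M_n}\av\big(\gamma\log(N/\gamma)\big)=\min_{f,g}\big\{\av(Ne^{f\oplus g})-1-\bar f-\bar g\big\}.
\]
If $c\le N\le C$ and all row and column averages of $N$ are $1+O(t)$, with $t$ small, one can take $f$ and $g$ uniformly $O(t)$. Indeed, one cycle of row and column normalization moves $g=0$ by $O(t)$, and contracts oscillations by a factor bounded away from one (Franklin and Lorenz, 1989).

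(F6) \emph{Grothendieck's inequality} (Vershynin, 2018, Theorem 3.5.1). If $\omega$ is factorable, then $\|\omega N\|_\square\le C\|N\|_\square$.

\section{Proofs}

\subsection{Useful lemmas}

We begin with properties of the population.

\begin{lemma}\label{pop}
(i) One has $c\le\xi\le C$ and $\|\Sigma\|_*\le C$, and both $\xi$ and $1/\xi$ are factorable.

(ii) One has $cI\le\F\le CI$ and $\|s(x,y)\|\le C(1+|x|)(1+|y|)$. Under $\pi$ and under $P\otimes Q$, the $L^q$ norms of $X'\Delta Y$ and $s_\Delta$ are at most $C_q\|\Delta\|$.

(iii) $\E_\pi\|\F^{-1}s-(XY'-\Sigma)\|^2\le Cp/\sqrt{\min(d_x,d_y)}$.
\end{lemma}

\begin{proof}
(i) Since $|x'Ay|\le K^2$, the marginal constraints show that $a$ and $b$ have oscillation at most $2K^2$, and can be taken bounded. Expanding $\exp(\pm\langle L_xx,L_yy\rangle)$ in tensor powers gives $\xi(x,y)=\langle\varphi(x),\psi(y)\rangle$ with $|\varphi|,|\psi|\le C$, and likewise for $1/\xi$. Then $\Sigma$ is the product of $\E[X\otimes\varphi(X)]$ and $\E[\psi(Y)\otimes Y]$, whose Hilbert--Schmidt norms are bounded by Bessel's inequality.

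(ii) The norms of $L^2(\pi)$ and $L^2(P\otimes Q)$ are equivalent. In the latter space, $x'\Delta y$ has norm $\|\Delta\|$ and is orthogonal to additive functions. This bounds $\F$. With the normalization $\E\beta=0$, it also bounds the $L^2$ norms of $\alpha_\Delta=\langle\Delta,\alpha\rangle$ and $\beta_\Delta=\langle\Delta,\beta\rangle$ by $C\|\Delta\|$. Therefore
\[
|\alpha_\Delta(x)|=\Big|\int\xi(x,y)\big(x'\Delta y-\beta_\Delta(y)\big)dQ(y)\Big|\le C(|\Delta'x|+\|\Delta\|).
\]
In particular $\|\alpha(x)\|\le C(1+|x|)$. The same holds for $\beta$, and (F1) gives the moments.

(iii) Put $d_0=\min(d_x,d_y)$, so that $d=p/d_0$. By (F2), $\E_\pi|X|^2|Y|^2=p+O(\sqrt p)$. Since $\E_\pi\|\alpha+\beta\|^2\le Cd$, both $\tr\F$ and $\E_\pi\|XY'-\Sigma\|^2$ equal $p+O(d)$. The quantity to be bounded is thus
\[
\tr(\F^{-1}-2I+\F)+O(d)\le C\tr\big((\F-I)^2\big)+Cd\le C(\tr\F^2-p)+Cd .
\]
Now $\F\le\E_\pi[XY'\otimes XY']$. If $(\tilde X,\tilde Y)$ is an independent couple, this gives
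\[
\tr\F^2\le\E(X'\tilde X)^2(Y'\tilde Y)^2=\langle M_X,M_Y\rangle,
\]
where $M_X=\sum_{kl}m_{kl}\otimes m_{kl}$ with $m_{kl}=\int x_kx_l\varphi(x)\,dP$, and $M_Y$ is defined likewise with $\psi$. Applying (F2) by duality to each coordinate of $\varphi$ yields $\sum_{kl}|m_{kl}-1_{\{k=l\}}\E\varphi|^2\le C$. So $M_X=d_x\,\E\varphi\otimes\E\varphi+O(\sqrt{d_x})$. As $\langle\E\varphi,\E\psi\rangle=1$, we obtain $\tr\F^2\le p+Cp/\sqrt{d_0}$.
\end{proof}

The next lemma shows that a bilinear utility with small singular values has nearly Gaussian exponential moments. Central limit theorems for inner products are studied by Jiang, Lee and Vempala (2020). We use the Gaussian covariance identity, as in Chatterjee (2009). Let $\Lambda(w)=\log\E e^{X'w}$.

\begin{lemma}\label{mgf}
Fix $\theta,C_0>0$ and put $\tau=n^{-\theta}$. Let $X$ and $Y$ be independent, $\|\Delta\|^2\le C_0\log n$ and $\|\Delta\|_\op\le C_0\tau$. Then
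\begin{align}
\big|\log\E e^{X'\Delta Y}-\tfrac12\|\Delta\|^2\big|&\le\tau^{1/2},\label{mgf1}\\
\Pr\big(|\Lambda(\Delta Y)-\tfrac12\|\Delta\|^2|>\tau^{1/4}\big)&\le e^{-1/\tau}.\label{mgf2}
\end{align}
\end{lemma}

\begin{proof}
Put $R=\|\Delta\|$, $Z=X'\Delta Y$ and $m(t)=\E e^{tZ}\ge1$. The variable $|\Delta Y|$ is $C\tau$-Lipschitz in $Y$ and has mean at most $R$. By (F1), $m(t)\le\E e^{C|\Delta Y|^2}\le n^C$ for $0\le t\le2$.

Write $Y=T(G)$ as in Assumption 1, and $G_u=uG+\sqrt{1-u^2}\,\tilde G$ with $\tilde G$ an independent copy of $G$. The identity $\operatorname{cov}(h_1(G),h_2(G))=\int_0^1\E[\nabla h_1(G_u)\cdot\nabla h_2(G)]\,du$ gives
\[
\E[Y'V(Y)]=\E\langle\Gamma,\nabla V(Y)\rangle,\qquad \Gamma=\int_0^1\E[\nabla T(G_u)\mid G]\,\nabla T(G)'\,du,
\]
for smooth fields $V$ that grow at most exponentially, together with their derivatives. Here $\|\Gamma\|_\op\le K^2$. Apply this, given $X$, to $V(y)=\Delta'Xe^{tX'\Delta y}$ and to $V(y)=\Delta'\Delta y\,e^{tX'\Delta y}$:
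\begin{align*}
m'(t)&=t\,\E[X'\Delta\Gamma\Delta'X\,e^{tZ}],\\
\E[|\Delta Y|^2e^{tZ}]&=\E\big[(\tr\Delta\Gamma\Delta'+t\,Y'\Delta'\Delta\Gamma\Delta'X)e^{tZ}\big].
\end{align*}
Hence $m'(t)=tR^2m(t)+t\,\E[\zeta e^{tZ}]$, where
\[
\zeta=(X'\Delta\Gamma\Delta'X-\tr\Delta\Gamma\Delta')+(|\Delta Y|^2-R^2)-t\,Y'\Delta'\Delta\Gamma\Delta'X .
\]
For $t\le1$, (F1) and (F2) give $\|\zeta\|_{L^q}\le C_q\tau R$; condition on $G$ for the first and last terms. So $\Pr(|\zeta|>\tau^{1/2})$ is smaller than any power of $n$, and H\"older's inequality gives $\E|\zeta|e^{tZ}\le2\tau^{1/2}m(t)$. Integrating $m'/m$ over $[0,1]$ proves \eqref{mgf1}.

The function $\Lambda$ is convex with $0\le\Lambda(w)\le C|w|^2$. It is therefore $C\sqrt{\log n}$-Lipschitz on the ball of radius $R+1$. Let $\lambda$ be its value at the projection of $\Delta Y$ on this ball. Then $\lambda$ is $C\tau\sqrt{\log n}$-Lipschitz in $Y$, and equals $\Lambda(\Delta Y)$ outside an event of probability $2e^{-c/\tau^2}$. By Cauchy--Schwarz, $\E e^\lambda=m(1)+o(\tau)$. Now (F1) and \eqref{mgf1} give $\E\lambda=R^2/2+O(\tau^{1/2})$, and the tail bound in (F1) gives \eqref{mgf2}.
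\end{proof}

The following lemma is the core of the argument. It holds for all matrices at once, including those chosen after seeing the data. Let $\theta_0=\min(\eta/4,\varepsilon^2/256)$ and
\[
\mathcal D(\tau)=\{\Delta:\ \|\Delta\|^2\le(2-\varepsilon/2)\log n,\ \|\Delta\|_\op\le\tau\}.
\]

\begin{lemma}\label{cut}
Suppose $p\le2n\log n$. Fix $\theta\in(0,\theta_0]$, and put $\tau=n^{-\theta}$ and $\delta=\tau^{1/4}$. Let $k$ be $\lceil n^{\varepsilon/16}\rceil$ or $\lceil n^{\varepsilon/32}\rceil$. Whp, for every $\Delta\in\mathcal D(\tau)$ there are index sets $I,J$, each omitting at most $2\delta n$ indices, such that
\[
H_{ij}=1_{\{i\in I,\,j\in J\}}\min\big\{\exp(X_i'\Delta Y_j-\tfrac12\|\Delta\|^2),\ n/k\big\}
\]
satisfies $\|H-1\|_\square\le C\delta$.
\end{lemma}

\begin{proof}
It suffices to treat $\Delta$ in an $n^{-2}$-net of $\mathcal D(\tau)$. Indeed $|X_i||Y_j|\le n$ whp, so moving $\Delta$ by $n^{-2}$ multiplies each entry by $1+O(1/n)$. The net can be chosen with at most $\exp(Cn\log^2n)$ elements.

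The law of the sample has density at most $C^n$ with respect to the law under which all $X_i$ and $Y_j$ are independent. We work under the latter, and bound the probability of failure by $O(e^{-n\log n})$. Given $\Delta$, put $R=\|\Delta\|$ and $h(t)=\min(e^{t-R^2/2},n/k)$.

\textbf{Step 1: most columns have the right mean.} Let $u=\varepsilon/8$. Call $j$ typical if $|\Lambda(t\Delta Y_j)-t^2R^2/2|\le\delta$ for $t=1$ and $t=1+u$. For typical $j$, the inequality $(z-n/k)_+\le(k/n)^uz^{1+u}$ shows that the cap removes an expected mass of at most
\[
C(k/n)^ue^{u(1+u)R^2/2}\le Cn^{-\varepsilon^2/128}.
\]
Hence $\int h(x'\Delta Y_j)\,dP(x)=1+O(\delta)$. By \eqref{mgf2}, the probability of more than $\delta n$ atypical columns is at most $2^n(2e^{-1/\tau})^{\delta n}\le\exp(-n^{1+c})$. This survives a union bound over the net.

\textbf{Step 2: removing clusters of columns.} Let $m=\lfloor\delta n/k\rfloor$. For disjoint sets $S_1,\dots,S_m$ of size at most $k$, let $Z$ be the matrix with columns $k^{-1}\sum_{j\in S_l}Y_j$. The variable $\sup_{\Delta\in\mathcal D(\tau)}\|\Delta Z\|$ is $\tau/\sqrt k$-Lipschitz in $(Y_j)$. By (F3), its mean is at most $C\sqrt{\log n}\,(\sqrt d+\sqrt m)/\sqrt k$. There are at most $n^n$ such families of sets. So with probability $1-O(e^{-n\log n})$, all families and all $\Delta$ satisfy
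\[
\frac{\|\Delta Z\|}{\sqrt m}\le C\sqrt{\log n}\,\Big(\sqrt{\frac d{\delta n}}+\frac1{\sqrt k}+\frac\tau{\sqrt\delta}\Big)<\tau^{3/4}=:\ell .
\]

Given $\Delta$, delete successively sets $S$ with $|S|\le k$ and $|\Delta\sum_{j\in S}Y_j|>k\ell$. By the last display, this stops after fewer than $m$ deletions. Let $J$ be the set of remaining typical columns. Then
\begin{equation}\label{flat}
\Big|\Delta\sum_{j\in J}w_jY_j\Big|\le\ell\quad\text{whenever }0\le w_j\le1/k\text{ and }\sum_jw_j\le1,
\end{equation}
because the extreme points of this set of weights are the vectors $1_S/k$ with $|S|\le k$.

\textbf{Step 3: most rows are close to their mean.} Condition on the $Y_j$. For $S\subset J$, put $\phi_S(x)=n^{-1}\sum_{j\in S}h(x'\Delta Y_j)$. Since $0\le h'\le h\le n/k$, the gradient of $\log(1+\phi_S)$ has the form in \eqref{flat}. This function is therefore $\ell$-Lipschitz. By Step 1, $\E\phi_S(X)=|S|/n+O(\delta)$. Both parts of (F1) then give
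\[
\Pr\big(\big|\phi_S(X)-|S|/n\big|>C\delta\big)\le2e^{-c\delta^2/\ell^2}=2e^{-c/\tau}.
\]
The rows are independent. As in Step 1, outside an event of probability $\exp(-n^{1+c})$, for every $\Delta$ in the net and every $S\subset J$, at most $\delta n$ rows show such a deviation.

Let $I=\{i:\phi_J(X_i)\le2\}$. For any index set $S$, the quantity $|n^{-1}\sum_{j\in S}(H_{ij}-1)|$ is $O(\delta)$ in the rows that deviate neither for $J$ nor for $S\cap J$. It is at most $2$ in the other rows, which number at most $2\delta n$. Averaging over $i$ bounds the cut norm.
\end{proof}

We also need to know that the discarded entries contribute little to cross-moments.

\begin{lemma}\label{small}
Suppose $p\le2n\log n$. Whp, every nonnegative array $N$ with row and column averages at most one satisfies $\|\Sigma(N)\|\le C\sqrt{\av(N)}\,\log n$.
\end{lemma}

\begin{proof}
The matrix $N/n$ is a convex combination of partial permutation matrices. By concavity of the square root, it suffices to show that $\|\sum_{l\le m}X_{i_l}Y_{j_l}'\|\le C\sqrt{mn}\log n$ for every partial matching of every size $m$.

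Whp, every matrix formed from distinct $Y_j$ has operator norm at most $C\sqrt n$, and $|Y_j|^2\le Cd_y\log n$ for all $j$. Fix a partial matching, suppose first that the $X_i$ are independent of the $Y_j$, and condition on values $Y_{j_l}$ satisfying these bounds. The norm in question has mean at most $C\sqrt{mp\log n}$ and is $C\sqrt n$-Lipschitz. By (F1), the bound fails with probability at most $n^{-4m}$. At most $2m$ couples are involved, so the true law multiplies this probability by at most $C^{2m}$. Sum over the at most $n^{2m}$ matchings, and over $m$.
\end{proof}

The last lemma measures the influence of a few couples. Put
\[
D=\hat\Sigma-\Sigma,\qquad t_{ij}=X_i'DY_j,\qquad D^S=D-\frac1n\sum_{l\in S}(X_lY_l'-\Sigma).
\]
The matrix $D^S$ is independent of the couples in $S$.

\begin{lemma}\label{loo}
Suppose $n^{1-\eta/2}\le p\le6n\log n$. Whp $\big|\|D\|^2-\rho^2\big|\le1$. Uniformly over sets $S$ of bounded size,
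\begin{gather*}
\|D^S\|_\op\prec n^{-\eta/2},\qquad \|D^S\|^2-\|D\|^2\prec n^{-1/2},\qquad t_{ij}\prec1,\\
t_{ij}=X_i'D^SY_j+\rho^21_{\{i=j\in S\}}+O_\prec(n^{-\eta/4}).
\end{gather*}
The last error is $O_\prec(n^{-1/2})$ if $i,j\notin S$. Assumption 2 is used only through $\pi\le C\,P\otimes Q$.
\end{lemma}

\begin{proof}
The bound $\pi\le C\,P\otimes Q$ gives $\E_\pi[XY'\otimes XY']\le CI$ and $\|\Sigma\|\le C$. Here $\min(d_x,d_y)\ge n^{\eta/2}$, so (F2) gives $|X_i|^2|Y_i|^2/n=\rho^2+O_\prec(n^{-\eta/4})$. This evaluates the diagonal terms in the expansion of $\|D\|^2$. The sum of the off-diagonal terms has mean zero and variance $O(p/n^2)$, which proves the first claim.

By (F4), $\|D\|_\op\prec\sqrt{d/n}$. Also $D-D^S\prec\sqrt p/n\prec n^{-1/2}$. For $l\ne i$, we have $X_i'X_l\prec\sqrt{d_x}$, and similarly for $Y$. Hence the term $(X_i'X_l)(Y_l'Y_j)/n$ is $O_\prec(\sqrt p/n)$ if $l\notin\{i,j\}$. It is $O_\prec(\sqrt{pd}/n)=O_\prec(n^{-\eta/2})$ if $l$ equals exactly one of $i,j$. Together with $X_i'\Sigma Y_j\prec1$, this gives the expansion of $t_{ij}$. Taking $S=\{i,j\}$ and using independence gives $t_{ij}\prec1$.
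\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove part (ii) first, together with existence and uniqueness in its range. Write $\Delta^*=\F^{-1}\bar s$, so that $\Delta^*\prec\rho$.

\begin{proof}[Proof of part (ii)]
We minimize jointly over the matrix and the scaling factors, as in the Poisson regression of Galichon and Salani\'e (2024).

\textbf{Step 1: sample moments.} Given couple $i$, the entries $j\neq i$ of row $i$ are independent. The same holds for columns. Therefore
\begin{equation}\label{rows}
\begin{gathered}
\text{row and column averages of $\xi$ are }1+O_\prec(n^{-1/2}),\\
\text{and those of $\xi s$ are }O_\prec(\rho).
\end{gathered}
\end{equation}
The off-diagonal part of $\av(\xi s)$ is a degenerate $U$-statistic with second moment $O(p/n^2)$. Adding the diagonal, $\av(\xi s)\prec\sqrt p/n$.

Split the ordered pairs $i\ne j$ into rounds of $\lfloor n/2\rfloor$ disjoint pairs, and apply (F4) in each round with $v=Cp$ and $b=p$. The diagonal contributes $O_\prec(p/n)$, so
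\begin{equation}\label{hess}
\|\av(\xi\,s\otimes s)-\F\|_\op\prec\rho .
\end{equation}
In particular, whp $\av|s_E|\le C\|E\|$ for all matrices $E$.

We also claim that whp
\begin{equation}\label{lone}
\av|s_E+f\oplus g|\ge c\|E\|\quad\text{for all }E,f,g .
\end{equation}
Double differences remove additive terms. So the left side is at least a constant times the average of $|(X_i-X_{i'})'E(Y_j-Y_{j'})|$ over distinct $i,i',j,j'$. This $U$-statistic has mean at least $c\|E\|$, by comparison of second and fourth moments. It is an average of means of $\lfloor n/4\rfloor$ independent terms. Symmetrization and contraction thus bound the expected supremum of its deviation over $\|E\|=1$ by $C\rho$, which proves \eqref{lone}.

\textbf{Step 2: an approximate solution.} By (F5), the scaling $\hat\xi\in\mathcal M_n$ of $\xi$ has entries $\xi_{ij}(1+u_i)(1+v_j)$ with $u_i,v_j\prec n^{-1/2}$. Expanding this product and using Step 1 gives $\av(\hat\xi s)\prec\sqrt p/n\le\rho^2$. Moreover, \eqref{rows} and \eqref{hess} hold with $\hat\xi$ in place of $\xi$.

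Let $w^*$ be the array $s_{\Delta^*}$. Removing couples $i$ and $j$ from $\Delta^*$ changes $w^*_{ij}$ by $O_\prec(p/n)$. By independence and Lemma \ref{pop}(ii), $w^*_{ij}\prec\rho$. So $N=\hat\xi e^{w^*}$ equals $\hat\xi(1+w^*)+O_\prec(\rho^2)$ entrywise. Its row and column averages are then $1+O_\prec(\rho^2)$, and
\[
\av(Ns)=\F\Delta^*+O_\prec(\rho^2)=\bar s+O_\prec(\rho^2).
\]

\textbf{Step 3: convexity.} By (F5), $\mathcal L(A+\Delta)$ equals, up to a constant, the minimum of
\[
\Psi(w)=\av(\hat\xi e^w)-\frac1n\sum_iw_{ii}
\]
over the arrays $w=s_\Delta+f\oplus g$. Let $z=s_E+f\oplus g$ with $\bar g=0$, and put $m=\av|z|$. By Step 1, $\|E\|$ and $\av|f\oplus g|$ are at most $Cm$. So are the averages of $|f_i|$ and $|g_j|$. Now
\[
\Psi(w^*+z)-\Psi(w^*)=\Big[\av(Nz)-\frac1n\sum_iz_{ii}\Big]+\av\big(N(e^z-1-z)\big).
\]
By Step 2, the bracket is $O_\prec(\rho^2)\,m$, uniformly in $z$. By Jensen's inequality, the last term is at least $c(e^{-m}-1+m)$. For small $\theta>0$, the difference is thus positive whp on the sphere $m=n^\theta\rho^2$. The strictly convex function $\Psi$ therefore has a unique minimizer on this linear space of arrays, inside that sphere. By \eqref{lone}, the minimizer determines $\hat A$ uniquely, and $\hat A-A-\Delta^*\prec\rho^2$.
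\end{proof}

\begin{proof}[Proof of part (i)]
In Steps 1 to 4 we suppose $p\ge n^{1-\eta/2}$, and show that whp $\hat A$ exists, is unique, and satisfies
\begin{equation}\label{goal}
\|\hat A-A-D\|\le n^{-c_0}
\end{equation}
for some $c_0>0$. Step 5 combines this with part (ii). Up to a constant, $\mathcal L(A+\Delta)$ equals
\[
G(\Delta)=\max_{\gamma\in\mathcal M_n}\av\big(\gamma(\Phi_\Delta-\log(\gamma/\xi))\big)-\langle\Delta,\hat\Sigma\rangle .
\]
By Lemma \ref{pop}(i), $\langle\Delta,\hat\Sigma\rangle=\langle\Delta,D\rangle+O(\|\Delta\|_\op)$. The estimate on $\xi$ in \eqref{rows} holds for any $p$.

\textbf{Step 1: an upper bound at $D$.} We show that whp
\begin{equation}\label{upper}
G(D)\le-\tfrac12\|D\|^2+n^{-c_1}
\end{equation}
for some $c_1>0$. Let $V_{ij}=1_{\{i\ne j\}}\exp(t_{ij}-\frac12\|D\|^2)$. Define $\tilde V_{ij}$ in the same way with $D^{\{i,j\}}$ in place of $D$, setting it to zero if $D^{\{i,j\}}\notin\mathcal D(n^{-\theta_0})$. By \eqref{mgf1}, $\E\av(\tilde V)\le1+n^{-c}$. By Lemma \ref{loo}, $V_{ij}=\tilde V_{ij}(1+O_\prec(n^{-\eta/4}))$.

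Apply Lemma \ref{cut} to $D$ with $\theta=\theta_0$. Off the diagonal $V\ge H$, and the diagonal of $H$ has mass at most $1/k$. Hence $\av(\tilde V)\ge1-n^{-c}$ whp. Together with the bound on the expectation, this gives $\E(\av(\tilde V)-1)_+\le n^{-c}$, and so $\av(V)\le1+n^{-c}$ whp. It follows that $\av|V-H|\le n^{-c}$. By (F6), $\av(\xi V)\le1+n^{-c}$.

Call $i$ exceptional if $X_i'D^{\{i\}}Y_i>(\varepsilon/8)\log n$. When $D^{\{i\}}\in\mathcal D(n^{-\theta_0})$, Chernoff's bound with parameter $\varepsilon/16$ and \eqref{mgf1} give this a conditional probability of at most $Cn^{-\varepsilon^2/256}$. So whp at most $n^{1-c}$ indices are exceptional. For the others, Lemma \ref{loo} gives $\exp(t_{ii}-\frac12\|D\|^2)\le Cn^{1-3\varepsilon/8}$. In (F5), take $g=0$ and
\[
f_i=-\tfrac12\|D\|^2-(t_{ii})_+1_{\{i\text{ exceptional}\}} .
\]
The diagonal then contributes $O(n^{-3\varepsilon/8})$, and $-\bar f\le\frac12\|D\|^2+n^{-c}$ because $t_{ii}\prec1$. This proves \eqref{upper}.

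\textbf{Step 2: trial matchings.} Let $\tau,\delta$ be as in Lemma \ref{cut}, with $k=\lceil n^{\varepsilon/16}\rceil$. Let $\Delta\in\mathcal D(\tau)$, with array $H$. Let $\omega$ be factorable, with $c\le\omega\le C$ and with the same row and column averages as $\xi$. By (F6), $\|\omega H-\omega\|_\square\le C\delta$.

We round $\omega H$ as in Altschuler, Weed and Rigollet (2017). Scale down the rows whose average exceeds one, and then the columns. This removes mass $O(\delta)$ and leaves an array $N\le\omega H$ with $\av(N)=1-\mu$, where $0\le\mu\le C\delta$. Let $r_i,\tilde r_j\in[0,1]$ be the deficits of its row and column averages. Put $\gamma_{ij}=N_{ij}+r_i\tilde r_j/\mu$, omitting the last term if $\mu=0$. Then $\gamma\in\mathcal M_n$ and $\|\gamma-\omega\|_\square\le C\delta$. We claim that
\begin{equation}\label{lower}
\av\big(\gamma(\Phi_\Delta-\log(\gamma/\omega))\big)\ge\tfrac12\|\Delta\|^2-C\delta\log n .
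\end{equation}
The left side is concave in $\gamma$, and $\gamma$ is a mixture of $N/(1-\mu)$ and $(r_i\tilde r_j/\mu^2)$ with weights $1-\mu$ and $\mu$. Since $N\le\omega\exp(\Phi_\Delta-\frac12\|\Delta\|^2)$, the first component contributes at least $(1-\mu)(\frac12\|\Delta\|^2+\log(1-\mu))$. By (F3), $|n^{-1}\sum_ir_iX_i|\le C\sqrt\mu$, and likewise for $Y$. So the second contributes at least $-C\tau-\mu\log(C/\mu^2)$. This proves \eqref{lower}.

\textbf{Step 3: cross-moments of the trial matchings.} From now on, $\tau=n^{-\min(\theta_0,c_1)}$. Take $\Delta=D$ in Step 2. We show, uniformly in $\omega$, that
\begin{equation}\label{moment}
M:=\Sigma(\gamma)-\Sigma(\omega)-D\quad\text{satisfies}\quad\|M\|\le\tau^{1/100}.
\end{equation}

For a unit vector $e$, apply (F3) to $S=\{i:|e'X_i|>C_1\sqrt{\log n}\}$ with $C_1$ large. This gives $|S|\log n\le Cd$, and hence $\sum_{i\in S}(e'X_i)^2\le Cd$. Truncating and centering, we obtain $u\in\mathbb R^n$ with
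\begin{equation}\label{clip}
\bar u=0,\qquad|u_i|\le C\sqrt{\log n},\qquad\frac1n\sum_i(u_i-e'X_i)^2\le\tau^2 .
\end{equation}
For a unit vector $\tilde e$, let $v$ be the analogous approximation of $(\tilde e'Y_j)$. By Cauchy--Schwarz, replacing $e'X_i$ and $\tilde e'Y_j$ by $u_i$ and $v_j$ changes $e'\Sigma(\gamma-\omega)\tilde e$ by $O(\tau)$. The cut norm bound and $\|D\|_\op\le\tau$ then give $\|M\|_\op\le C\tau^{1/4}\log n$.

Let $E=M/\max(1,\|M\|)$. Then $D+E\in\mathcal D(\tau^{1/5})$. Apply Lemma \ref{cut} to this matrix with $\tilde k=\lceil n^{\varepsilon/32}\rceil$, obtaining $\tilde H,\tilde I,\tilde J$ and $\tilde\delta=\tau^{1/20}$. Let $N_0$ be the restriction of $N$ to those entries of $\tilde I\times\tilde J$ at which $\tilde H$ is below its cap. The cap is reached at a fraction at most $2\tilde k/n$ of the entries, and $N\le Cn/k$. Thus
\[
\av(\gamma-N_0)\le C(\tilde\delta+\tilde k/k)\le C\tilde\delta .
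\]
Put $\kappa=\langle D,E\rangle+\frac12\|E\|^2$. Entrywise,
\[
N_0(1+\Phi_E-\kappa)\le N_0e^{\Phi_E-\kappa}\le\omega\tilde H ,
\]
and $\av(\omega\tilde H)\le1+C\tilde\delta$ by (F6). Average this inequality, and apply Lemma \ref{small} to $\gamma-N_0$. The result is
\[
\langle E,\Sigma(\gamma)\rangle\le\langle D,E\rangle+\tfrac12\|E\|^2+C\tilde\delta^{1/2}\log n .
\]
As in Lemma \ref{pop}(i), factorability and (F3) give $\|\Sigma(\omega)\|_*\le C$. So $\langle E,\Sigma(\omega)\rangle=O(\tau^{1/5})$, and
\[
\|E\|^2\le\langle E,M\rangle\le\tfrac12\|E\|^2+C\tau^{1/40}\log n .
\]
This forces $E=M$ and proves \eqref{moment}.

\textbf{Step 4: locating the minimizer.} We first note that $\|\Sigma(\xi)-\Sigma\|\le\tau$ whp. Indeed, up to terms $O_\prec(\sqrt p/n)$, $\Sigma(\xi)$ is a $U$-statistic with mean $\Sigma$. Its first-order projections are $X\,\E_\pi[Y|X]'$ and $\E_\pi[X|Y]\,Y'$, and these conditional means are bounded in norm. Its variance is therefore $O(d/n+p/n^2)$.

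Now let $E$ be any matrix with $\|E\|\le1$ and $G(D+E)\le G(D)$. Let $e,\tilde e$ be its leading singular vectors, and let $u,v$ be as in \eqref{clip}. Put $t=\tau^{1/200}$ and $\omega_{ij}=\xi_{ij}+tu_iv_j$. This array meets the conditions of Step 2; let $\gamma$ be its trial matching at $D$. By \eqref{moment}, \eqref{clip} and (F3),
\[
\|\Sigma(\gamma)-\hat\Sigma-t\,e\tilde e'\|\le Ct^2 .
\]
The array $\omega/\xi-1=(tu_iv_j/\xi_{ij})$ is factorable, and $\bar u=0$. Hence
\[
\av\big(\gamma\log(\omega/\xi)\big)\le\av\big(\gamma(\omega/\xi-1)\big)\le\av\big(\omega(\omega/\xi-1)\big)+C\tau^{1/4}\le Ct^2 .
\]
Using $\gamma$ in the definition of $G(D+E)$, together with \eqref{lower}, we find
\[
G(D+E)\ge-\tfrac12\|D\|^2+t\|E\|_\op-Ct^2 .
\]
By \eqref{upper}, $\|E\|_\op\le Ct$.

Consequently $D+E\in\mathcal D(\tau^{1/250})$. Step 2 at this level, with $\omega=\xi$ and $\Delta=D+E$, gives
\[
G(D+E)\ge-\tfrac12\|D\|^2+\tfrac12\|E\|^2-C\tau^{1/1000}\log n .
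\]
By \eqref{upper} again, $\|E\|\le n^{-c_0}$ for some $c_0\in(0,\eta/2]$.

The set $\{E:G(D+E)\le G(D)\}$ is convex and contains zero, so it lies entirely in the ball of radius $n^{-c_0}$. A minimizer therefore exists and satisfies \eqref{goal}. If two minimizers differed by $E\ne0$, strict convexity of the exponential in (F5) would make $\Phi_E$ additive. Then $\mathcal L$ would be constant along the whole line through them, contradicting boundedness.

\textbf{Step 5: conclusion.} If $p\le n^{1-c_0}$, then $\rho\le n^{-c_0/2}$, and both bounds follow from part (ii) and $\Delta^*\prec\rho$. If $p>n^{1-c_0}$, then \eqref{goal} applies, and $n^{-c_0}\le n^{-c_0/2}\rho$. Moreover $\min(d_x,d_y)\ge n^{\eta/2}$, so Lemma \ref{pop}(iii) gives $D-\Delta^*\prec n^{-\eta/8}\rho$. This proves the first bound. The second follows from \eqref{goal} and Lemma \ref{loo}.
\end{proof}

\begin{proof}[Proof of part (iii)]
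It suffices to find $B$ using a subset of the attributes. Deleting one attribute lowers $p$ by at most $n$, so we may suppose $(2+\varepsilon)\log n\le\rho^2\le6\log n$. Deletion preserves Assumptions 1 and 3 and the bound $\pi\le C\,P\otimes Q$, which are all that we use.

\textbf{Step 1: $D$ works for most men.} Choose $\nu\in(0,1/4)$ such that $\lambda=1-4\nu$ satisfies $\lambda^2(1+\varepsilon/2)>1$. Call an off-diagonal entry \emph{high} if $t_{lj}>(1-3\nu)\rho^2$. Call row $l$ \emph{bad} if it contains a high entry or if $t_{ll}<(1-\nu/2)\rho^2$.

Fix $q$, take distinct indices $l_1,\dots,l_q,j$, and let $S$ be the set they form. On the event of Lemma \ref{loo}, we have $\|D^S\|^2\le\rho^2+2$ and $\|D^S\|_\op\le n^{-\eta/4}$. If in addition all the entries $(l_m,j)$ are high, then $X_{l_m}'D^SY_j>\lambda\rho^2$ for all $m$. Apply \eqref{mgf2} to $\lambda D^S$, and then Chernoff's bound given $D^S$ and $Y_j$. These inequalities hold together with probability at most
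\[
\big(Ce^{-\lambda^2\rho^2/2}\big)^q+\exp(-n^{\eta/4})\le n^{-q(1+c_2)},
\]
where $c_2>0$ does not depend on $q$. With $q=1$, we see that whp there are at most $n^{1-c}$ high entries. With a fixed $q>2/c_2$, we see that whp no column contains $q$ of them.

Similarly, by \eqref{mgf1}, $X_l'D^{\{l\}}Y_l<-\nu\rho^2/4$ has conditional probability at most $Ce^{-\nu^2\rho^2/32}$ when $D^{\{l\}}$ satisfies the same norm bounds. Altogether, whp at most $n^{1-c}$ rows are bad.

\textbf{Step 2: correcting the bad rows.} Define weights $w_l\prec1$ and a matrix $B$ by
\begin{gather*}
\rho^2w_l=\big((1-\nu)\rho^2-t_{ll}\big)_++\max_{m\ne l}\big(t_{lm}-(1-2\nu)\rho^2\big)_+,\\
B=D+\frac1n\sum_lw_lX_lY_l' .
\end{gather*}
We claim that whp, uniformly in $i,j$,
\begin{equation}\label{repair}
X_i'BY_j=t_{ij}+\rho^2w_i1_{\{i=j\}}+o(1).
\end{equation}
Let $S=\{i,j\}$. By the proof of Lemma \ref{loo}, the terms $l\in S$ contribute $\rho^2w_i1_{\{i=j\}}+o(1)$.

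For $l\notin S$, define $w_l^S$ like $w_l$, but with $D^S$ in place of $D$ and with the columns in $S$ omitted from the maximum. Both weights vanish unless row $l$ is bad. They differ by $O_\prec(n^{-1/2})$, except in the at most $2q$ rows with a high entry in column $i$ or $j$, where they differ by $O_\prec(1)$. Since $(X_i'X_l)(Y_l'Y_j)/n\prec n^{-1/2}$, replacing all $w_l$ by $w_l^S$ changes the sum by $O_\prec(n^{-c}+n^{-1/2})$.

The matrix $B^S=n^{-1}\sum_{l\notin S}w_l^SX_lY_l'$ is independent of couples $i$ and $j$, so $X_i'B^SY_j\prec\|B^S\|$. By Cauchy--Schwarz and (F4),
\[
\|B^S\|^2\le\Big\|\frac1n\sum_lX_lY_l'\otimes X_lY_l'\Big\|_\op\cdot\frac1n\sum_{l\notin S}(w_l^S)^2\prec n^{-c}.
\]
This proves \eqref{repair}.

\textbf{Step 3: conclusion.} By construction, $t_{ii}+\rho^2w_i\ge t_{ij}+\nu\rho^2$ for all $j\ne i$. So \eqref{repair} gives the strict inequalities. At a minimizer of $\mathcal L$, the optimal $\gamma\in\mathcal M_n$ would have positive entries and satisfy the first-order condition $\Sigma(\gamma)=\hat\Sigma$. This is impossible, because
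\[
\langle B,\hat\Sigma-\Sigma(\gamma)\rangle=\frac1{n^2}\sum_{ij}\gamma_{ij}(X_i'BY_i-X_i'BY_j)>0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{normal}}

\begin{proof}
Let $\|U\|=1$. By Lemma \ref{pop}(ii), $\langle U,\F^{-1}s\rangle$ has variance $\langle U,\F^{-1}U\rangle\ge c$ and a bounded third absolute moment. The Berry--Esseen theorem therefore applies to the linear term, uniformly in $U$.

Let $E=\hat A-A-\Delta^*$. On the event of Theorem \ref{main}(i), the average of $n\langle U,E\rangle^2$ over an orthonormal basis is at most $n^{-2c}$. So the average of $\Pr(\sqrt n|\langle U,E\rangle|>n^{-c/2})$ tends to zero, which proves (i).

Under the condition of (ii), Theorem \ref{main}(ii) gives $\sqrt n\|E\|=o_P(1)$, and the normal limits follow. Asymptotic independence follows from the joint central limit theorem, since $s$ is uncorrelated with functions of $X$ alone or $Y$ alone.
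\end{proof}

\subsection{Proof of Theorem \ref{rank}}

\begin{proof}
Assumptions 1 and 2 give $\|A\|_*\le\|L_x\|\|L_y\|\le K^2$. So $r$ is bounded, and $q=(d_x-r)(d_y-r)$ is of order $p$. We use the inequalities of Weyl and of Wedin (1972): a small perturbation of a matrix of rank $r$, whose nonzero singular values are bounded below, moves its singular values and its two leading rank-$r$ projectors by at most a constant times the operator norm of the perturbation.

(i) By Theorem \ref{main}(i) and (F3), $\|\hat\Theta-A\|_\op\le n^{-c}$ with probability tending to one. Both claims follow.

(ii) The Hessian of $\mathcal L$ at $\hat A$ is the quadratic form $E\mapsto\min_{f,g}\av(\hat\gamma(s_E+f\oplus g)^2)$, where $\hat\gamma$ is the scaling of $\xi\exp(s_{\hat A-A})$. The entries of $s_{\hat A-A}$ are $O_\prec(\rho+\rho^2\sqrt p)=O_\prec(\rho)$. By (F5), $\hat\gamma=\xi(1+O_\prec(\rho))$. Then \eqref{rows} and \eqref{hess} show that the Hessian is $\F+O_\prec(\rho)$ in operator norm. The same holds for $\hat\F$, because $\hat S_X$ and $\hat S_Y$ are $I+O_\prec(\rho)$ in operator norm.

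Define $\Pi$ and $\Omega$ from $A$ and $\F$. Then $\hat\Pi-\Pi$ and $\hat\Omega^{-1}-\Omega^{-1}$ are $O_\prec(\rho)$ in operator norm. The matrix $\Theta_0=\hat S_X^{1/2}A\hat S_Y^{1/2}$ has rank $r$, and $\hat\Theta-\Theta_0=\Delta^*+O_\prec(\rho^2)$. Wedin's inequality, used on both sides of $\Theta_0$, gives $\hat\Pi\Theta_0\prec\rho^2$. Hence $\hat\Pi\hat\Theta=\Pi\Delta^*+O_\prec(\rho^2)$, and
\[
T_r=\Big\|n^{-1/2}\sum_iz_i\Big\|^2+O_\prec(n\rho^3),\qquad z_i=\Omega^{-1/2}\Pi\F^{-1}s(X_i,Y_i).
\]
The error is $o_P(\sqrt q)$, since $n\rho^3\le n^{-\varepsilon}\sqrt p$. The $z_i$ are independent and centered, with identity covariance on a space of dimension $q$. Their projections on unit vectors have b
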